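# Coherent-Error Threshold π/4 for the Surface Code on Cylinders of Polynomial Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Bao and Vijay predicted from a replica sigma model that optimal Pauli decoding of the square-lattice surface code corrects coherent rotations $e^{i\theta Z}$ for every $\theta<\pi/4$. Existing threshold proofs cover only small angles. We prove the predicted threshold for cylinders of polynomial aspect ratio, assuming perfect syndrome measurements and a decoder that knows the angles. For circumference $L\in\{12,16,20,\dots\}$ and length $T\ge 3L$, the infidelity is at most $\frac12\exp(-c\cos^8(2\theta)\,T/L^5)$, with $c>0$ universal. For $T=L^6$ the threshold is exactly $\pi/4$, although the same codes fail under the Pauli-twirled noise once $\theta>0.196\pi$. The bound extends to independent, identically distributed angles. We also exclude a non-decodable insulator: for these circumferences and $T\ge L$, the infidelity is at most a constant times the mean conductance of a planar piece of the associated network. At fixed aspect ratio we prove decodability for $\theta<0.054\pi$. For larger angles that case remains open, and our results reduce it to localization of the network.

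## I. Introduction

Decoding the surface code under stochastic Pauli errors is a problem in classical statistical mechanics [2]. Under coherent errors, the amplitudes of different error strings interfere, and the weights are no longer positive. For single-qubit $Z$ rotations the problem can still be written in terms of free fermions [3], and equivalently as a scattering network in symmetry class D [4]. Simulations of this network first suggested a threshold near $0.14\pi$ [4].

Yan, Bao and Vijay [1] derived a non-linear sigma model for the problem and found that its metallic fixed point is unstable in the replica limit describing optimal decoding. They proposed that optimal decoding succeeds for all $\theta<\pi/4$. The proposal has two parts: the network flows to an insulator, and this insulator is the decodable one. The second part does not follow from the symmetry class. Yang, Ludwig and Jian [5] found a transition to a non-decodable insulator in the same class when the angles are spatially modulated. The simulations of Dai, Wan, Dai and Zhu [6] for uniform angles are consistent with a threshold at $\pi/4$, but drift strongly with system size.

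Rigorous results concern weak noise. Iverson and Preskill [7] treated angles that shrink with the code size. Tamiya and Koashi [8] proved a positive threshold, which for the surface code covers $|\theta|\lesssim0.0025\pi$. Han, Zhao, Xu, Wang and Liu [9] proved a positive threshold for quantum LDPC codes under general local coherent noise.

Here we prove decodability on the whole interval $0\le\theta<\pi/4$, for the cylindrical codes of Ref. [1] with length polynomial in the circumference. We use neither replicas nor a renormalization group.

### A. Overview

The code has circumference $L$ and length $T$. Each qubit $e$ is rotated by $e^{i\theta_eZ_e}$, and the syndromes are measured without error. Throughout, the angles are independent, identically distributed and known to the decoder. This includes both the uniform and the Gaussian model of Ref. [1]. Put
$$\bar a=\mathbb E|\cos2\theta_e|,\qquad \bar b=\mathbb E|\sin2\theta_e| .$$
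The symbol $\mathcal F$ denotes the angle-averaged fidelity of either the maximum-likelihood decoder or the probabilistic decoder of Ref. [1].

**Theorem 1 (all angles).** *There is a universal constant $c>0$ such that the following hold for every integer $\ell\ge3$.*

*(a) If $L=4\ell$ and $T\ge3L$, then*
$$1-\mathcal F\le\tfrac12\exp\!\left(-c\,\bar a^{8}\,T/L^5\right).$$

*(b) For at least one of the two circumferences $L=2\ell$ and $L=4\ell$, and for all $T\ge3L$,*
$$1-\mathcal F\le\tfrac12\exp\!\left(-c\,\bar a^{4}\,T/L^3\right).$$
*The choice may depend on $\ell$ and on the law of the angles.*

For a uniform angle $0\le\theta<\pi/4$ and $T=L^6$, part (a) gives $\mathcal F\to1$. At $\theta=\pi/4$ these codes have $\mathcal F=1/2$, so their threshold is exactly $\pi/4$. Part (a) also shows that at $T=3L$ the excess $\mathcal F-1/2$ is at least of order $\bar a^8L^{-4}$. For $\bar a>0$ it therefore cannot decay exponentially, as it does under strong stochastic noise.

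The next result establishes the second part of the proposal of Ref. [1]. Let $\mathcal G_\ell=\mathbb E\min(1,G)$, where $G$ is the conductance across an $(\ell-1)\times(4\ell-2)$ rectangle of the Born-weighted network. The precise definition is in Sec. III D.

**Theorem 2 (insulators are decodable).** *If $\ell\ge3$, $L=4\ell$ and $T\ge L$, then $1-\mathcal F\le10^6\,\mathcal G_\ell$.*

For small angles we have a bound at every aspect ratio.

**Theorem 3 (small angles).** *If $\bar b<1/3$, then for all $L\ge3$ and $T\ge2$,*
$$1-\mathcal F\le\frac{L\,(3\bar b)^T}{3(1-3\bar b)} .$$

For uniform rotations this covers $\theta<\frac12\arcsin\frac13\approx0.054\pi$, about twenty times the range obtained in Ref. [8]. We do not prove that $\mathcal F\to1$ at fixed aspect ratio when $\sin2\theta\ge1/3$.

The proof of Theorem 1 does not need to decide whether the network conducts.

- If $\mathcal G_\ell$ is small, the reflection matrix of a band of the cylinder has an integer index. A mirror symmetry forces the index to vanish with high probability. The sign of a determinant then identifies the logical class.
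- If $\mathcal G_\ell$ is not small, mirror images of a conducting rectangle can be joined into a ring around the cylinder. Each ring carries an inverse-polynomial amount of information about the logical class, and separate rings are independent.

The division into crossing and confinement, and the gluing of mirror images, follow Li's treatment of classical mirror models [10]. Our index is a finite-volume version of Kitaev's flow of a unitary matrix [11]. Constraining an invariant by a symmetry of the ensemble is the idea behind statistical topological insulators [12]. The sign of the determinant of a reflection matrix is the standard class D invariant [13], and Ref. [4] related the topology of the network to decodability. Our sign rule for loops is that of Kac and Ward [14]. The tool that replaces classical crossing events is an exact averaging identity for scattering matrices, Lemma 3. A related mean-zero property for Cauchy disorder is used in Ref. [16].

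### B. Organization

Section II formulates decoding as a hypothesis test. Section III constructs the network and its Born measure. Sections IV and V treat the insulating and conducting cases, and Sec. VI combines them. Section VII compares with stochastic noise and lists open questions. Appendix A proves the determinant identities, and Appendix B proves Theorem 3.

## II. Setup

The vertices are $(x,y)\in\mathbb Z_L\times\{1,\dots,T-1\}$. Qubits sit on the nearest-neighbor edges and on dangling vertical edges below the first row and above the last. The stabilizers are $A_v=\prod_{e\ni v}X_e$ and $B_p=\prod_{e\in p}Z_e$, including the three-body plaquettes at both ends. The logical operator $X_L$ is the product of $X_e$ over the top dangling edges. Its eigenstates in the code space are $|\tau\rangle$, $\tau=\pm1$.

For an edge set $C$ we write $Z^C=\prod_{e\in C}Z_e$, and similarly for other edge variables.

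### A. Coherent error model and decoders

The error is $\mathcal U=\prod_e e^{i\theta_eZ_e}$. We set $a_e=\cos2\theta_e$ and $b_e=\sin2\theta_e$.

The syndrome $s$ of an edge set $C$ is its set of odd-degree vertices. Its class $\alpha\in\{0,1\}$ is the parity of its number of top dangling edges. The probability $\mathcal Q_{\alpha,s}=|\langle+|Z^C\mathcal U|+\rangle|^2$ depends on $C$ only through $(\alpha,s)$. The two fidelities of Ref. [1] are
$$\mathcal F_{\rm ML}=\mathbb E\sum_s\max_\alpha\mathcal Q_{\alpha,s},\qquad 
\mathcal F_{\rm opt}=\mathbb E\sum_s\frac{\mathcal Q_{0,s}^2+\mathcal Q_{1,s}^2}{\mathcal Q_{0,s}+\mathcal Q_{1,s}} .$$

### B. Decoding as a hypothesis test

Suppose that every qubit of $\mathcal U|\tau\rangle$ is measured in the $X$ basis, with outcomes $\eta_e=\pm1$. Write $P_\tau(\eta)$ for their probability at given angles. We also use $P_\tau$ for the joint law of angles and outcomes. Since $\mathcal U^\dagger X_e\mathcal U=X_e(a_e+ib_eZ_e)$, the marginal on an edge set $D$ is
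$$P_\tau(\eta_D)=2^{-|D|}\sum_{C\subset F\subset D}\eta^F a^{F\setminus C}(ib)^C\,\langle\tau|X^FZ^C|\tau\rangle. \tag{1}$$

Define the overlap
$$\mathcal B_D=\mathbb E\sum_{\eta_D}\sqrt{P_+(\eta_D)P_-(\eta_D)},$$
and write $\mathcal B$ when $D$ contains all edges. A *band* is the set of edges with both endpoints in a given set of at least two consecutive rows.

**Lemma 1.** *The least error probability of a test for a uniformly random $\tau$ is $1-\mathcal F_{\rm ML}$, and $1-\mathcal F_{\rm opt}\le2(1-\mathcal F_{\rm ML})$. If $D_1,\dots,D_n$ are bands with at least one row of vertices between any two, then*
$$1-\mathcal F\le\tfrac12\mathcal B\le\tfrac12\prod_i\mathcal B_{D_i}. \tag{2}$$

*Proof.* Let $N$ be the order of the group generated by the plaquettes. The state $|+\rangle$ is the uniform superposition of the images of the all-plus product state under this group. Hence, if $\{e:\eta_e=-1\}$ has labels $(\alpha,s)$,
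$$P_+(\eta)=\mathcal Q_{\alpha,s}/N,\qquad P_-(\eta)=\mathcal Q_{1-\alpha,s}/N.$$
Each pair of labels belongs to $N$ outcomes. So the least error probability is $\mathbb E\sum_s\min_\alpha\mathcal Q_{\alpha,s}$, and $\mathcal B=2\,\mathbb E\sum_s\sqrt{\mathcal Q_{0,s}\mathcal Q_{1,s}}$. All claims except the last inequality now follow from
$$\min(p,q)\le\frac{2pq}{p+q}\le\min\{2\min(p,q),\sqrt{pq}\}.$$

By Cauchy–Schwarz, passing to a marginal cannot decrease the overlap. It remains to see that the bands are independent under $P_\tau$. No stabilizer generator meets two of them. Thus $X^FZ^C$ commutes with all stabilizers exactly when its factor in each band does. In that case each factor is a stabilizer times a power of $X_L$, because bands contain no dangling edges. Therefore (1) factorizes. ∎

## III. Network description of decoding

In Secs. III–VI, $L$ is even. We use a form of the network of Ref. [4] that also describes marginal distributions.

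### A. Links and scattering matrices

We work on $\mathbb Z^2$ or $\mathbb Z_L\times\mathbb Z$. A *link* is a pair $(v,p)$ of a vertex and a face containing it. It is drawn as the segment joining the midpoints of the two edges of $p$ at $v$. The four links at $v$ form a diamond. We orient it counterclockwise if $v$ is even, meaning that $x+y$ is even, and clockwise otherwise.

Each edge then has two incoming links in one adjacent face and two outgoing links in the other. A passage through $e$ is a *turn* if its two links belong to the same vertex, and is *straight* otherwise. With $\omega=e^{i\pi/4}$, the amplitudes are
$$\eta_ea_e\omega\ \ (\text{turn at an even vertex}),\qquad \eta_ea_e\bar\omega\ \ (\text{turn at an odd vertex}),\qquad i\eta_eb_e\ \ (\text{straight}). \tag{3}$$
They form a $2\times2$ unitary matrix at each edge. On the cylinder we fix one column of horizontal edges, called the *cut*. In sector $\tau$, straight amplitudes on the cut are multiplied by $-\tau$.

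A *rectangle* is the set of edges with both endpoints in a product of two integer intervals. Each interval has at least two points, and sizes are counted in vertices. On the cylinder a rectangle must omit at least one column of vertices.

Let $D$ be a rectangle or a band. A link is *internal* if it joins two edges of $D$, and is a *leg* if it touches exactly one. Each boundary edge of $D$ carries two legs on its outer side. Each boundary vertex has one incoming and one outgoing leg.

The passages through $D$ form a unitary matrix from internal links and incoming legs to internal links and outgoing legs. Write it as $\begin{pmatrix}U&U_{\rm in}\\U_{\rm out}&U_0\end{pmatrix}$ and put
$$w_D=\det(1-U),\qquad S_D=U_0+U_{\rm out}(1-U)^{-1}U_{\rm in}.$$
For a band, $r$ is the block of $S_D$ from bottom legs to bottom legs, indexed by the bottom vertices. We add a superscript $\tau$ when the sector matters. In a rectangle, the sign on the cut can be removed by changing the sign of every link to its left. So for rectangles $w_D$ does not depend on $\tau$.

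### B. Outcome distribution on a band

Let $D$ be a band. The operator $X^FZ^C$ in (1) commutes with all stabilizers exactly when two conditions hold:

- $F$ is the set of domain walls of a $\{0,1\}$-coloring $\sigma$ of the vertices that is constant on the top row and on the bottom row.
- $C$ is the set of domain walls of a coloring $\sigma$ of the faces that is constant just above the band and just below it.

Normalize both colorings to be $0$ at the top. Then $\langle\tau|X^FZ^C|\tau\rangle=\tau^{\sigma(\text{bottom row})}$.

Set $K=\{(v,p):\sigma_v\ne\sigma_p\}$. This is a bijection onto the sets of internal links and legs that have an even number of links at each edge, no top leg, and either none or all of the bottom legs. Put $f(K)=0$ in the first case and $f(K)=1$ in the second. The local possibilities, and their weights in (1), are as follows.

| Edge $e$ lies in | Links of $K$ at $e$ | Weight |
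|---|---|---|
| neither $F$ nor $C$ | none or all four | $1$ |
| $F\setminus C$ | one turn | $\eta_ea_e$ |
| $F\cap C$ | one straight passage | $i\eta_eb_e$ |
| $C\setminus F$ | two incoming or two outgoing | $0$ |

Let $W(K)$ be the product of these weights, and let $n(K)$ be the number of edges of $C$ on the cut. The faces below the band have color $n(K)\bmod2$, so the bottom row has color $n(K)+f(K)\bmod 2$. Thus
$$P_\tau(\eta_D)=2^{-|D|}\sum_K\tau^{\,n(K)+f(K)}\,W(K). \tag{4}$$

For a rectangle $D$ and sets $I,O$ of incoming and outgoing legs, let $\mathcal Z_D(I,O)$ be the sum of $W(K)$ over the link sets $K$ that are even at every edge of $D$ and whose legs are exactly $I\cup O$.

**Lemma 2.** *We have $w_D\ge0$, and $S_D$ is unitary when $w_D>0$. For a rectangle, $\mathcal Z_D(\emptyset,\emptyset)=w_D$, the sum $\mathcal Z_D(I,O)$ vanishes unless $|I|=|O|$, and in that case*
$$|\mathcal Z_D(I,O)|=w_D\,|\det S_D[O,I]|. \tag{5}$$
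*For a band,*
$$P_\tau(\eta_D)=2^{-|D|}\,w^\tau_D\,(1+\tau\det r^\tau). \tag{6}$$
*The right sides are read as zero when the determinant $w$ vanishes.*

The proof is in Appendix A.

### C. Averaging over outcomes

Let $\mu_D$ be the measure in which the angles have their given law and $\eta_D$ has conditional weight $2^{-|D|}w_D$. We write $\mathbb E[\,\cdot\,|D]$ for conditioning on the angles and outcomes in $D$. If $D\subset D'$, a leg of $D$ is *shared* if it is also a leg of $D'$.

**Lemma 3.** *Let $D'$ be a rectangle or a band. Then $\mu_{D'}$ is a probability measure, and under it the following hold.*

*(a) The marginal on a rectangle $D\subset D'$ is $\mu_D$. Rectangles in the same rows, with at least one column of vertices between any two, are independent.*

*(b) For shared legs $j,k$, we have $\mathbb E[S_{D'}(j,k)\,|\,D]=S_D(j,k)$.*

*(c) For a shared incoming leg $k$ and a set $J$ of shared outgoing legs,*
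$$\mathbb E\Big[\big\|S_{D'}(\cdot,k)-\mathbf 1_JS_D(\cdot,k)\big\|^2\,\Big|\,D\Big]=\sum_{j\notin J}|S_D(j,k)|^2. \tag{7}$$
*The same holds with rows and columns exchanged.*

*Proof.* The determinant $w_{D'}$ is a sum over families of link-disjoint loops, each loop contributing minus its amplitude. By Cramer's rule, $w_{D'}S_{D'}(j,k)$ is the same kind of sum with one additional disjoint path from $k$ to $j$. This sum vanishes when $w_{D'}=0$ (Appendix A).

Average uniformly over $\eta_e$ for $e\in D'\setminus D$. In every surviving term, each such edge is passed twice or not at all. So it uses all four of its links or none. Each such edge is connected by links within $D'\setminus D$ to an edge carrying a leg of $D'$. That leg is unused, since $j$ and $k$ are attached to $D$. Hence every edge of $D'\setminus D$ is unused, and the averages are $w_D$ and $w_DS_D(j,k)$.

The argument also applies to $D=\emptyset$, which gives the normalization. It applies as well to a union of separated rectangles, for which $w$ factorizes. This proves (a) and (b). For (c), expand the square, use (b), and recall that both columns are unit vectors. ∎

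### D. Symmetries and conductance

A symmetry of the square lattice either preserves the orientations of all links or reverses them all. In the second case it transposes the passage matrix. If it preserves vertex parity, it preserves the amplitudes (3). If it exchanges the parities, it conjugates the amplitudes and changes the sign of the straight ones. That sign is removed by multiplying each link by $(-1)^{x+y}$, where $(x,y)$ is its vertex. Thus lattice symmetries preserve $w_D$ for rectangles. They preserve $S_D$ up to relabeling, transposition, complex conjugation and diagonal signs.

We will also need a real form of $r$. The turning angle of a path is fixed modulo $2\pi$ by its end legs, and each straight passage changes the vertex parity. So a path between bottom legs has amplitude in $\bar\omega\mathbb R$ if both end vertices are even, in $\omega\mathbb R$ if both are odd, and in $\mathbb R$ otherwise. Multiply the rows and columns of bottom legs by $e^{i\pi/8}$ at even vertices and by $e^{-i\pi/8}$ at odd vertices. All bottom-to-bottom amplitudes become real, and $\det r$ is unchanged.

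For a random variable $X\ge0$ write $\mathbb E_*X=\mathbb E\min(1,X)$. This functional is subadditive, and Jensen's inequality gives $\mathbb E_*X\le\mathbb E_*\mathbb E[X|D]$.

For an $(\ell-1)\times(4\ell-2)$ rectangle $R$, let $G(R)$ be the sum of $|S_R(j,k)|^2$ over pairs of legs on opposite long sides, counting both directions. Define
$$\mathcal G_\ell=\mathbb E_*G(R)\quad\text{under }\mu_R .$$
By symmetry, this does not depend on the position or orientation of $R$.

## IV. Decoding in an insulating network

We prove the following statement. By Lemma 1 it implies Theorem 2.

**Proposition 4.** *Let $L=4\ell$ with $\ell\ge3$, and let $D$ be a band of $4\ell-2$ rows. There is a test for $\tau$, using only the data in $D$, whose error probability under each $P_\tau$ is at most $2.5\times10^5\,\mathcal G_\ell$. Consequently $\mathcal B_D\le10^3\sqrt{\mathcal G_\ell}$.*

In this section $\delta=1/50$, and bottom-to-bottom amplitudes are taken in their real form.

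### A. Local approximation of the reflection matrix

Consider a band $D$ of $4\ell-2$ rows and circumference $2\ell n$, with $n=2$ or $n=4$. The case $n=4$ is auxiliary. Place the cut at $x=\frac12$.

For $0\le j<n$, the *window* $\Omega_j$ is the square of side $4\ell-2$ centered at $x=2\ell j+\frac12$. Only $\Omega_0$ meets the cut. The *sources* of a window are the incoming bottom legs in its central $2\ell$ columns. The source sets partition the incoming bottom legs of $D$.

Let $\rho_j$ be the block of the planar matrix $S_{\Omega_j}$ from the sources to the outgoing bottom legs, extended by zero to the whole bottom row. Let $\Sigma$ be the diagonal matrix equal to $-1$ to the left of a window's center and $+1$ to its right. Its restriction to the sources is $\Sigma'$. Taking the cut into account, the window approximations to $r^\tau$ are the square matrices
$$\hat r^-=[\rho_0,\rho_1,\dots],\qquad \hat r^+=[\Sigma\rho_0\Sigma',\rho_1,\dots].$$

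We first bound the intensity that leaves a window through its other three sides. Let $R$ consist of the last $\ell-1$ columns of the window. The sources are not legs of $R$, and the unshared legs of $R$ are those on its left side. Apply the row version of (7) to each outgoing leg on the right side, with $J$ the set of all shared incoming legs. It shows that the total intensity from the sources to the right side has conditional expectation at most $G(R)$ given $R$. The same argument applies to the left side and the top. Hence
$$\mathbb E_*\big(2\ell-\|\rho_j\|_{\rm HS}^2\big)\le3\mathcal G_\ell .$$

Let $V$ be the isometry formed by the columns of $S_D^\tau$ at the bottom legs. Put $\Delta=\|V-\hat r^\tau\|_{\rm HS}^2$, extending $\hat r^\tau$ by zero to the top legs. Applying (7) to each window gives, under $\mu^\tau_D$,
$$\mathbb E_*\Delta\le3n\mathcal G_\ell,\qquad \Pr(\Delta>\delta^2)\le3n\mathcal G_\ell/\delta^2. \tag{8}$$

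If $\Delta\le\delta^2$, the singular values of $\hat r^\tau$ are within $\delta$ of $1$, and $\|r^\tau-\hat r^\tau\|\le\delta$. In all cases, the transmission block $t$ from bottom to top satisfies $r^\dagger r=1-t^\dagger t$ and $\|t\|_{\rm HS}^2\le\Delta$. So $|\det r|\ge|\det r|^2\ge1-\Delta$, and
$$1-|\det r^\tau|\le\min(1,\Delta). \tag{9}$$

### B. Vanishing of the index

Define the real symmetric $2\ell\times2\ell$ contraction
$$M_j=\rho_j^{\mathsf T}\,\Sigma\,\rho_j .$$
Its signature $\nu_j$ is the number of positive eigenvalues minus the number of negative ones. Call a window *good* if its signature is zero and all eigenvalues of its matrix $M$ have modulus at least $0.7$.

**Lemma 5.** *Under its planar measure, a window fails to be good with probability at most $36\,\mathcal G_\ell/\delta^2$.*

*Proof.* Use the band with $n=4$ and $\tau=-1$, and suppose that $\Delta\le\delta^2$. Let $\Pi$ be $+1$ on columns $1,\dots,4\ell$ and $-1$ on the other half of the bottom row. Let $u$ be the orthogonal polar factor of $\hat r$. Then
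$$\|\hat r^{\mathsf T}\Pi\hat r-u^{\mathsf T}\Pi u\|\le3\delta,\qquad\|\hat r^{\mathsf T}\hat r-1\|\le3\delta .$$

We have $\Pi\rho_1=\rho_1$ and $\Pi\rho_3=-\rho_3$, and the ranges of $\rho_0$ and $\rho_2$ have disjoint supports. Compare $\hat r^{\mathsf T}\Pi\hat r$ with
$$H_0=M_0\oplus1\oplus(-M_2)\oplus(-1).$$
Each of the $4\times4$ blocks of the difference is zero or is, up to sign, a block of $\hat r^{\mathsf T}\hat r-1$. The difference therefore has norm at most $12\delta$, and
$$\|H_0-u^{\mathsf T}\Pi u\|\le15\delta=0.3 .$$
The matrix $u^{\mathsf T}\Pi u$ has equally many eigenvalues $+1$ and $-1$. By Weyl's inequality, all eigenvalues of $M_0$ have modulus at least $0.7$, and $\nu_0=\nu_2$. By (8), these conclusions fail with probability at most $\varepsilon=12\mathcal G_\ell/\delta^2$.

Now reflect a window in its vertical center line. This exchanges vertex parities and reverses handedness, so it preserves link orientations. It preserves the measure and changes $\Sigma$ to $-\Sigma$. By Sec. III D, it reverses the signature. Thus $\nu_2$ has a symmetric law, and takes each nonzero value with probability at most $1/2$.

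By Lemma 3(a), $\nu_0$ and $\nu_2$ are independent. Hence
$$\tfrac12\Pr(\nu_0\ne0)\le\Pr(\nu_0\ne\nu_2)\le\varepsilon .$$
So $\Omega_0$ fails to be good with probability at most $3\varepsilon$. ∎

### C. A determinant test

*Proof of Proposition 4.* Take $n=2$ and use the test
$$\hat\tau=\operatorname{sgn}\det[\rho_0,\rho_1],$$
with $\hat\tau=+1$ if the determinant vanishes. We claim that $\hat\tau=\operatorname{sgn}\det r^\tau$ whenever $\Delta\le\delta^2$ in sector $\tau$ and $\Omega_0$ is good.

On this event, the singular values of $r^\tau$ exceed $0.99$. Any real matrix within $0.99$ of $r^\tau$ therefore has a determinant of the same sign. For $\tau=-1$, the claim follows from $\|r^--\hat r^-\|\le\delta$.

For $\tau=+1$, the inequality $\rho_0^{\mathsf T}\rho_0\le1$ gives
$$(\Sigma\rho_0-\rho_0M_0)^{\mathsf T}(\Sigma\rho_0-\rho_0M_0)
=\rho_0^{\mathsf T}\rho_0-2M_0^2+M_0\rho_0^{\mathsf T}\rho_0M_0\le1-M_0^2\le0.51 .$$
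Therefore
$$\big\|r^+-[\rho_0,\rho_1]\,(M_0\Sigma'\oplus1)\big\|\le\delta+\sqrt{0.51}<0.99 .$$
Both $M_0$ and $\Sigma'$ are invertible and have exactly $\ell$ negative eigenvalues. So $\det(M_0\Sigma')>0$, and the claim follows.

By (6), (8) and (9),
$$P_\tau(\tau\det r^\tau\le0)\le\mathbb E_{\mu_D^\tau}\big(1-|\det r^\tau|\big)\le6\mathcal G_\ell .$$
Equation (6) also gives $P_\tau\le2\mu_D^\tau$. By (8), Lemma 3(a) and Lemma 5, the error probability is at most
$$6\mathcal G_\ell+2(6+36)\mathcal G_\ell/\delta^2\le2.5\times10^5\,\mathcal G_\ell .$$
Finally, a test with both error probabilities at most $p$ gives $\mathcal B_D\le2\sqrt p$, by Cauchy–Schwarz on each of its two outcomes. ∎

## V. Decoding in a conducting network

Put $\gamma=\bar a\,\bar b^{\,2}$.

**Proposition 6.** *Let $L=m\ell$ with $m\in\{2,4\}$ and $\ell\ge3$. Every band $D$ of $4\ell$ rows satisfies*
$$1-\mathcal B_D\ge\frac14\left(\frac{\gamma^2\mathcal G_\ell}{144\,\ell}\right)^m .$$

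We may assume that $\gamma>0$ and $\mathcal G_\ell>0$. We construct a statistic whose mean is proportional to $\tau$, and then bound its second moment.

### A. A ring of mirror images

Choose $m$ columns of vertices at spacing $\ell$ and call them *seams*, indexed by $j\in\mathbb Z_m$. Let $R_j$ be the rectangle strictly between seams $j$ and $j+1$, in the middle $4\ell-2$ rows of $D$. Write $R=\bigcup_jR_j$.

Let $t_j(y',y)$ be the entry of $S_{R_j}$ from the incoming leg on the left side in row $y$ to the outgoing leg on the right side in row $y'$. A shift by one column exchanges the two directions of transmission. After shifting the seams if necessary, we therefore have $\mathbb E_*\|t_0\|_{\rm HS}^2\ge\mathcal G_\ell/2$. Equation (4) holds for any position of the cut, and we place it immediately to the right of seam $0$.

Split the rows carrying these legs into residue classes modulo $3$. By subadditivity, there are classes $Y_0$ on the left and $Y_1$ on the right such that the matrix $p_0=(|t_0(y',y)|^2)_{y'\in Y_1,\,y\in Y_0}$ satisfies
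$$\mathbb E_*|p_0|\ge\mathcal G_\ell/18 . \tag{10}$$
Here $|p|$ denotes the sum of the entries.

Set $Y_j=Y_{j\bmod2}$ and define $p_j$ in the same way from $t_j$, $Y_j$ and $Y_{j+1}$. Reflection in a seam preserves vertex parity and reverses link orientations. So $p_{j+1}$ has the law of $p_j^{\mathsf T}$.

### B. Junctions

Let $v$ be a vertex of seam $j$ in a row of $Y_j$. Call its left and right edges $e_1$ and $e_2$. Let $e_3$ be the vertical edge at which the diamond of $v$ runs from left to right, and let $e_4$ be the other one.

The *route* at $v$ passes straight through $e_1$, turns at $e_3$, and passes straight through $e_2$. It has four links. The first is an outgoing leg of $R_{j-1}$ and the last is an incoming leg of $R_j$. With $\beta=\mathbb E[a_e\operatorname{sgn}b_e]$, define
$$\phi_v=\operatorname{sgn}(b_{e_1}b_{e_2}a_{e_3})\,\eta_{e_1}\eta_{e_2}\eta_{e_3}-\beta^2\operatorname{sgn}(a_{e_4})\,\eta_{e_4}.$$
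Note that $|\phi_v|\le2$. The second term cancels the contributions in which the route is not used.

**Lemma 7.** *Under $P_\tau$, the marginal on $R$ is $\prod_j\mu_{R_j}$. Let $\mathcal V$ be a set of such seam vertices, with $k_j$ of them on seam $j$. Let $I_j$ and $O_j$ be the incoming and outgoing legs of $R_j$ on their routes. Then*
$$\mathbb E_\tau\Big[\prod_{v\in\mathcal V}\phi_v\,\Big|\,R\Big]=(-\gamma)^{|\mathcal V|}\,\tau^{k_0}\prod_j\frac{\mathcal Z_{R_j}(I_j,O_j)}{w_{R_j}} . \tag{11}$$

*Proof.* Multiply (1) by $\prod_v\phi_v$. Sum over the outcomes and average over the angles outside $R$. In a surviving term, $F$ contains either $\{e_1,e_2,e_3\}$ or $\{e_4\}$ at each $v\in\mathcal V$, and no other edge outside $R$.

The far endpoint of $e_3$ or $e_4$ meets no other edge of $F$, because the chosen rows are at least three apart. Since $C\subset F$ has even degrees, it contains neither of these edges. So at $v$ it contains either no edge or $\{e_1,e_2\}$.

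If $C$ has no edge at $v$, the two choices of $F$ differ by the stabilizer $A_v$ and give the same matrix element. Their averaged local factors are $\beta^2\bar a$ and $-\beta^2\bar a$, so they cancel. In the remaining case, $F$ contains $\{e_1,e_2,e_3\}$ and $C$ contains $\{e_1,e_2\}$. The averaged local factor is $i^2\bar b^{\,2}\bar a=-\gamma$.

Now pass to the link set $K$ of such a term. At each of $e_1,e_3,e_2$, it contains either the two route links or the other two links. Consecutive edges share a route link. Hence $K$ contains the whole route and none of the six other links at these edges, or the reverse. Every other edge outside $R$ has all or none of its links in $K$.

The edges of $D\setminus R$ are connected through links, and $K$ contains no top leg. Starting from the top, we conclude that all routes lie in $K$ and that no other link at an edge outside $R$ does. Thus $f(K)=0$ and $n(K)=k_0$, and the legs of $R_j$ in $K$ are $I_j\cup O_j$. The sum (4) now factorizes over the rectangles.

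The case $\mathcal V=\emptyset$ gives the marginal. Dividing by it gives (11). ∎

### C. Signal and noise

For $\mathbf y\in\prod_jY_j$, let $\phi_{\mathbf y}$ be the product of $\phi_v$ over the vertices in row $y_j$ of seam $j$. By (11) and (5),
$$\mathbb E_\tau[\phi_{\mathbf y}\,|\,R]=\tau\gamma^mh_{\mathbf y},\qquad h_{\mathbf y}^2=\prod_jp_j(y_{j+1},y_j). \tag{12}$$
Here $h_{\mathbf y}$ depends only on the data in $R$ and not on $\tau$. It is real because the left side is.

We claim that for $\mathbf y\ne\mathbf y'$,
$$\big|\mathbb E_\tau[\phi_{\mathbf y}\phi_{\mathbf y'}\,|\,R]\big|\le\prod_j|d_j|, \tag{13}$$
where
$$d_j=t_j(y_{j+1},y_j)\,t_j(y'_{j+1},y'_j)-t_j(y_{j+1},y'_j)\,t_j(y'_{j+1},y_j).$$
If $y_j\ne y_j'$ for every $j$, this follows from (11), (5) and $\gamma\le1$.

Otherwise the rows agree on some seams and differ on others, and we show that the left side vanishes. On a seam where they differ, the cancellation in Lemma 7 leaves only terms in which $C$ crosses that seam twice. A set with even degrees crosses all columns of horizontal edges with the same parity, so $C$ crosses every seam an even number of times.

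On a seam where the rows agree, $\phi_v^2$ is a combination of $1$ and $\eta_{e_1}\eta_{e_2}\eta_{e_3}\eta_{e_4}$. There $C$ can cross at most once, so it has no edge at $v$. The two possible choices of $F$ then give sets $K$ that differ only on the diamond of $v$. The propagation argument of Lemma 7 shows that $K$ contains no leg of $R$ facing this seam. Some rectangle therefore has two incoming legs in $K$ and no outgoing leg, or the reverse. Its weight is zero by Lemma 2. This proves (13).

*Proof of Proposition 6.* Put $\Lambda=\prod_j\max(1,|p_j|)$ and define
$$\Phi=\Lambda^{-1}\sum_{\mathbf y}h_{\mathbf y}\phi_{\mathbf y},\qquad q=\mathbb E\big[\|h\|^2/\Lambda\big].$$
By (12), $\mathbb E_\tau\Phi=\tau\gamma^mq$.

The sum of $|d_j|^2$ over its four row indices is at most $4|p_j|^2$. By (13), the off-diagonal part of the matrix $\mathbb E_\tau[\phi_{\mathbf y}\phi_{\mathbf y'}|R]$ therefore has Hilbert–Schmidt norm at most $2^m\Lambda$. Its diagonal entries are at most $4^m$. Hence
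$$\mathbb E_\tau\Phi^2\le\mathbb E\big[(4^m+2^m\Lambda)\|h\|^2/\Lambda^2\big]\le2\cdot4^mq .$$

Write $P_+-P_-=(\sqrt{P_+}-\sqrt{P_-})(\sqrt{P_+}+\sqrt{P_-})$ on $D$ and apply Cauchy–Schwarz. This gives
$$(\mathbb E_+\Phi-\mathbb E_-\Phi)^2\le4(1-\mathcal B_D)\,(\mathbb E_+\Phi^2+\mathbb E_-\Phi^2).$$
It follows that $1-\mathcal B_D\ge\frac14(\gamma^2/4)^mq$.

Finally, let $H=\mathbb E[\,p_0/\max(1,|p_0|)\,]$. Independence and mirror symmetry give
$$q=\operatorname{tr}\big[(H^{\mathsf T}H)^{m/2}\big]\ge\|H\|^m .$$
The matrix $H$ has at most $2\ell$ rows and $2\ell$ columns. By (10), its entries sum to at least $\mathcal G_\ell/18$. So $\|H\|\ge\mathcal G_\ell/(36\ell)$, and the proposition follows. ∎

## VI. Threshold at $\theta=\pi/4$

*Proof of Theorem 1.* Let $T\ge3L$. There are three cases.

If $\bar b\le1/12$, Theorem 3 gives $1-\mathcal F\le\frac49L\,4^{-T}\le\frac12e^{-T}$ for both circumferences.

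If $\mathcal G_\ell\le10^{-7}$, take $L=4\ell$. The code contains $\lfloor T/L\rfloor$ separated bands of $L-2$ rows. Each has $\mathcal B_D\le e^{-1}$ by Proposition 4. Equation (2) gives
$$1-\mathcal F\le\tfrac12e^{-\lfloor T/L\rfloor},$$
which implies (a) and (b).

In the remaining case, $\gamma\ge\bar a/144$ and $\mathcal G_\ell>10^{-7}$. For $L=m\ell$, the code contains $\lfloor T/(4\ell+1)\rfloor\ge T/(6L)$ separated bands of $4\ell$ rows. By Proposition 6, each has $\mathcal B_D\le1-c'\bar a^{2m}L^{-m}$, with $c'>0$ universal. Thus
$$1-\mathcal F\le\tfrac12\exp\!\left(-\frac{c'\,\bar a^{2m}\,T}{6L^{m+1}}\right).$$
Taking $m=4$ gives (a), and taking $m=2$ gives (b). ∎

At $\theta=\pi/4$, Ref. [1] showed that $\mathcal F=1/2$ whenever $L/\gcd(L,T)$ is odd. The case we need, with $L$ even and dividing $T$, can also be read off from (1).

Since $a_e=0$, only terms with $C=F$ contribute. A term depending on $\tau$ requires $F$ to be the domain walls of a coloring equal to $0$ on a virtual row $y=0$ and to $1$ on a virtual row $y=T$. Encode the rows as elements $\sigma_y$ of $\mathbb F_2[z]/(z^L-1)$. Even degrees require $\sigma_{y+1}=(z+z^{-1})\sigma_y+\sigma_{y-1}$. Hence
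$$\sigma_T=(z^{T-1}+z^{T-3}+\dots+z^{1-T})\,\sigma_1=0,$$
because each power that occurs does so $2T/L$ times. No such coloring exists. So $P_+=P_-$ and $\mathcal F=1/2$.

## VII. Discussion

### A. Comparison with stochastic errors

A long cylinder has a large distance against $Z$ errors, but polynomial length alone does not explain Theorem 1. To see this, replace the uniform rotation by its Pauli twirl, which applies $Z$ with probability $\sin^2\theta$, for $0\le\theta\le\pi/4$. Equivalently, each edge is left untouched with probability $\cos2\theta$, and otherwise receives $Z$ according to a fair coin.

Tell the decoder which edges are untouched. Unless they contain a dual cycle around the cylinder, the other edges contain a logical $Z$ string, and the two classes are equally likely. There are at most $T3^{n-1}$ such cycles of length $n$, and $n\ge L$. For $\cos2\theta<1/3$, the twirled fidelity is therefore at most
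$$\frac12+\frac{T\,(3\cos2\theta)^L}{6\,(1-3\cos2\theta)} .$$
For $0.196\pi<\theta<\pi/4$, the codes with $L=4\ell$ and $T=L^6$ thus have fidelity tending to $1$ under coherent noise and to $1/2$ under its twirl.

### B. Outlook

The prediction of Ref. [1] at fixed aspect ratio remains open for $\sin2\theta\ge1/3$. By Theorem 2, for $T\ge L=4\ell$ it would follow from the single planar statement $\mathcal G_\ell\to0$. No separate argument about the topological term is needed.

We do not expect the exponents in Theorem 1 to be optimal. The statistic of Sec. V uses only loops that cross each seam once, and loses a factor of $L$ per seam. Including repeated crossings might bring the required length close to linear in $L$. Our proof also uses the periodic direction and the decoder's knowledge of the angles. It does not address planar patches at large angles, or the thermal metal predicted for mismatched decoders.

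## Appendix A: Loop expansion of the determinants

Here we prove Lemma 2.

*Positivity and unitarity.* A closed loop turns through a multiple of $2\pi$. It has an even number of straight passages, since each changes the vertex parity. So its amplitude is real.

Multiply all passage amplitudes by $\varrho\in[0,1)$. The determinant $\det(1-\varrho U)$ is real and nonzero, and it equals $1$ at $\varrho=0$. It is therefore positive, and $w_D\ge0$.

For an input vector $\psi$, set $\chi=(1-U)^{-1}U_{\rm in}\psi$. The passage matrix maps $(\chi,\psi)$ to $(\chi,S_D\psi)$, so $S_D$ is unitary. With the factor $\varrho$, the same argument shows that $S_D$ is a contraction. The product of $w_D$ with any minor of $S_D$ is a polynomial in the amplitudes, and for $\varrho<1$ its modulus is at most $w_D$. Letting $\varrho\to1$ shows that it vanishes whenever $w_D$ does.

*Signs in the plane.* We use Whitney's theorem [15]: the rotation number of a generic closed plane curve is congruent modulo $2$ to one plus its number of self-crossings.

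Round off the turns of each loop. The factors $\omega^{\pm1}$ along a loop multiply to $(-1)^{\text{rotation number}}$. Together with the minus sign that each loop carries in $\det(1-U)$, this gives $-1$ for each self-crossing. Distinct loops cross an even number of times. We may therefore drop all factors $\omega^{\pm1}$ and all loop signs, and instead assign $-1$ to every crossing.

An edge passed twice has either two turns or two straight passages that cross. Its total weight is $a_e^2-(ib_e)^2=1$. Grouping the loop families by their link sets gives $w_D=\mathcal Z_D(\emptyset,\emptyset)$.

*Minors.* A link set of nonzero weight has equally many incoming and outgoing links at every edge, so $|I|=|O|$. Join the legs of $O$ to those of $I$ by smooth arcs outside the rectangle, in general position. Give an arc with total turning angle $\vartheta$ the amplitude $\lambda e^{i\vartheta/2}$.

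By the sign rule, the coefficient of $\lambda^{|I|}$ in the determinant of the enlarged network is $\pm\mathcal Z_D(I,O)$. The sign is fixed by the crossings of the arcs. By the Schur complement formula, this determinant is also $w_D\det(1-\lambda\Theta\,S_D[O,I])$, where $\Theta$ is a permutation matrix with phases. Comparing coefficients proves (5).

*Bands.* Draw the cylinder as an annulus in the plane. This changes the rotation number of a loop by its winding number. The winding number has the parity of the number of straight passages on the cut. The factor $-\tau$ on the cut thus restores the planar sign rule and leaves a factor $\tau^{n(K)}$. So the terms of (4) with $f(K)=0$ sum to $w_D^\tau$.

Next close the diamond at each bottom vertex by a turn, with amplitude $\lambda\omega$ at even vertices and $\lambda\bar\omega$ at odd ones. These turns create no crossings. The coefficient of $\lambda^L$ in the enlarged determinant is
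$$\sum_{K:\,f(K)=1}\tau^{n(K)}W(K)=(-1)^L\,\omega^{L/2}\,\bar\omega^{L/2}\,w_D^\tau\det r^\tau=w_D^\tau\det r^\tau .$$
Substituting in (4) proves (6). ∎

## Appendix B: Small rotation angles

Here we prove Theorem 3. The path count is the familiar one for stochastic errors [2]. Interference away from the paths is controlled by positivity of measurement operators.

Put $\Pi_e^0=\frac12(1+\eta_ea_eX_e)$ and $\Pi_e^1=\frac12\eta_eb_eY_e$, where $Y_e=iX_eZ_e$. Then
$$\sqrt{P_+(\eta)P_-(\eta)}=\Big|\langle+|\bigotimes_e(\Pi^0_e+\Pi^1_e)|-\rangle\Big| .$$
Expand according to the set $C$ of edges at which $\Pi^1_e$ is chosen. A term vanishes unless $C$ has even degree at every vertex and an odd number of top dangling edges.

Decompose such a set $C$ into edge-disjoint trails by going straight at each vertex of degree four. At least one trail runs from top to bottom. We call such a trail *spanning*. By inclusion–exclusion, we may insert into each term the identity
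$$1=\sum_{\Gamma\ne\emptyset}(-1)^{|\Gamma|+1}\,\mathbf 1[\text{every member of }\Gamma\text{ is a trail of }C],$$
where $\Gamma$ runs over families of edge-disjoint spanning trails.

For sets $C$ with even degrees, the indicator imposes two conditions. The set $C$ must contain the union $E_1$ of the trails. It must also avoid the set $E_0$ consisting, at each right-angle bend of a trail, of the other two edges at that vertex. If $E_0$ meets $E_1$, the contribution is zero.

Otherwise we sum over all $C$ satisfying the two conditions, which adds only vanishing terms. The result has modulus
$$\prod_{e\in E_1}\frac{|b_e|}2\;\big|\langle+|\,\Pi_{\eta'}\,Y^{E_1}|-\rangle\big|,\qquad 
\Pi_{\eta'}=\bigotimes_{e\in E_0}\Pi_e^0\bigotimes_{e\notin E_0\cup E_1}(\Pi_e^0+\Pi_e^1),$$
where $\eta'$ denotes the outcomes outside $E_1$.

The operators $\Pi_{\eta'}$ are positive and sum to the identity. By Cauchy–Schwarz, the moduli of the matrix elements sum over $\eta'$ to at most $1$. Summing also over the outcomes on $E_1$ and averaging over the angles bounds the contribution of $\Gamma$ by $\bar b^{\,|E_1|}$.

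There are at most $L3^{n-1}$ spanning trails of length $n$, and $n\ge T$. Therefore $\mathcal B\le e^\xi-1$, where
$$\xi=\sum_{n\ge T}L\,3^{n-1}\bar b^{\,n}=\frac{L(3\bar b)^T}{3(1-3\bar b)} .$$
Since also $\mathcal B\le1$, we have $\mathcal B\le2\xi$. Equation (2) gives $1-\mathcal F\le\xi$. ∎
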